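\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\word}{word}
\DeclareMathOperator{\code}{code}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Characterization of Successful Curricula for Hamming Mixtures}
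\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cornacchia and Mossel model a \textit{curriculum} as a sequence of biased product distributions on $\{\pm1\}^d$. They conjecture that a continuous sweep of the bias efficiently learns every bounded \textit{Hamming mixture}, a parity whose support changes with the Hamming weight of the input. We settle this conjecture. One sweep makes a two-layer network learn every mixture with two pieces exactly. With three pieces, noisy gradient descent has cost $2^{\Omega(d)}$ for every curriculum and every architecture.

We then determine which sets of curricula can be the successful ones for a learning problem. Over any finite set of biases, the only constraint is that inserting extra steps does no harm. For every set with this property we construct a class that a single neuron learns in polynomial time from each curriculum in the set, and on which noisy gradient descent has cost $2^{\Omega(d)}$ under every other curriculum. Within Hamming mixtures the same holds with cost $2^{\tilde\Omega(\sqrt d)}$.
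\end{abstract}

\section{Introduction}
A curriculum consists of the material that is taught and of the order in which it is taught. Both have been studied experimentally since curriculum learning (CL) was proposed as a method for training neural networks~\cite{BLCW09}. The usual advice is to move gradually from easy examples to hard ones. In this paper we study how far this advice can be justified in the model of Cornacchia and Mossel~\cite{CM23}.

In that model the input $x\in\{\pm1\}^d$ is drawn from $\Rad(p)^{\otimes d}$, meaning that its bits are independent and equal to $1$ with probability $p$. The bias $p$ changes during training, and the network is tested at $p=1/2$. The basic example is a parity $\chi_S(x)=\prod_{i\in S}x_i$ with $|S|=k$, for which
\begin{equation}\label{eq:corr}
\E_{x\sim\Rad(p)^{\otimes d}}[\chi_S(x)\,x_i]=\begin{cases}(2p-1)^{k-1}&\text{if } i\in S,\\ (2p-1)^{k+1}&\text{if } i\notin S.\end{cases}
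\end{equation}
A bias close to $0$ or $1$ therefore reveals $S$. It is proved in~\cite{CM23} that a biased phase followed by a uniform phase lets a two-layer network learn parities in polynomial time.

The same paper introduces Hamming mixtures. Here the range of the Hamming weight is cut into intervals, or \textit{pieces}, and each piece is labeled by its own parity. A biased phase that falls in one piece says nothing about the others, and this gives a lower bound for curricula with few steps. A continuous curriculum visits every piece. Cornacchia and Mossel conjecture that it learns all mixtures with two pieces, and more generally all mixtures with a bounded number of pieces. They also ask how continuous and stepwise curricula compare.

We prove the first conjecture and disprove the second. What matters is the position of a piece. The two outer pieces contain almost constant inputs, on which a parity can be read off bit by bit, and one sweep learns both of them exactly. An inner piece contains only inputs with many bits of each sign, and no choice of biases reveals a parity of high degree there.

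These two results concern the material of a curriculum. To understand the order, we ask a more general question: which sets of curricula can occur as the set of all curricula that succeed on some class?

There is one obvious constraint. If a curriculum succeeds, so does any curriculum obtained from it by inserting steps, since the learner may ignore them. We show that there is no other constraint, even for classes of Hamming mixtures. For example, there are classes for which exactly one of the $r!$ orderings of $r$ given distributions succeeds. There are classes that are learned in three steps and by no continuous sweep, and classes that are learned from hard to easy and not from easy to hard. In the construction, gradient descent on a single neuron follows a finite automaton that reads the curriculum, and no other network can get ahead of this automaton.

Our lower bounds are for noisy gradient descent, as in~\cite{CM23}, and hold for every architecture and initialization. Our positive results use a periodic piecewise linear activation, with initializations and step sizes chosen for the analysis. We make no positive claim about ReLU networks with standard initialization.

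\paragraph{Contributions.}
\begin{enumerate}
\item We prove that one continuous curriculum makes a two-layer fully connected network learn every two-piece Hamming mixture exactly. For vanishing error under the uniform distribution, three curriculum steps suffice (Theorem~\ref{thm:outer}).
\item We prove an exponential lower bound for inner pieces, valid for all curricula (Theorem~\ref{thm:inner}). This decides the conjecture of~\cite{CM23} for every fixed choice of thresholds (Corollary~\ref{cor:conj}).
\item We characterize the possible sets of successful curricula (Theorem~\ref{thm:order} and Corollary~\ref{cor:char}).
\item We deduce that the number of curriculum steps gives a strict hierarchy, and that continuous and $r$-step curricula are incomparable for every $r\ge3$ (Corollary~\ref{cor:examples}).
\end{enumerate}

\subsection{Related Work}
\textbf{Curricula for parities and juntas.} Under the uniform distribution, parities are hard for statistical queries~\cite{Kea98} and for noisy gradient descent~\cite{AS20}. Curricula that begin with sparse inputs were proposed in~\cite{CM23,ABLR23}. Juntas can be learned by gradient methods from randomly biased inputs~\cite{CMM25} and from random walks~\cite{CMM26}. The closest lower bound to ours is~\cite[Theorem 5]{CM23}, which concerns two pieces, a bounded number of steps and fully connected networks. We know of no earlier resolution of the conjectures on Hamming mixtures.

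\textbf{The role of order.} Abbe, Cornacchia and Lotfi~\cite{ACL23} prove a polynomial gap in the number of training steps between presenting sparse inputs first and shuffling the data. Medvedev et al.~\cite{MAC+26} learn parities and juntas from a single shifted distribution, and argue that the overall training distribution matters more than the order. The experiments in~\cite{TJM+26} support this view. Our characterization compares orders with one another, and there the gap can be exponential for all architectures. It gives no lower bound for training on the mixture of the stages.

\textbf{Techniques.} The comparison of noisy gradient descent with a run on random labels is due to Abbe and Sandon~\cite{AS20}; see also~\cite{AB22}. Hiding information behind a parity that must be learned first is the idea of the masked parities of Kasiviswanathan et al.~\cite{KLN+11}, which separate adaptive from non-adaptive statistical queries. Iterating it resembles pointer chasing~\cite{NW93}. Our characterization is analogous to the fact that every monotone access structure has a secret sharing scheme~\cite{ISN87}. Single neurons with oscillating activations were trained on parities in~\cite{BEG+22}.

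\section{Definitions and Main Results}
Write $[d]=\{1,\dots,d\}$ and $H(x)=|\{i:x_i=1\}|$. \textit{Slice} $h$ is the set $\{x:H(x)=h\}$. We write $\E_p$ and $\pr_p$ for expectation and probability under $\Rad(p)^{\otimes d}$. Throughout, $d$ is sufficiently large.

\begin{definition}[Curricula~\cite{CM23}]
A curriculum is a sequence $(p_1,\dots,p_T)\in[0,1]^T$. Training step $t$ uses inputs from $\cD^t=\Rad(p_t)^{\otimes d}$. The curriculum is an $r$-CL if it consists of $r$ constant phases, called curriculum steps. The continuous curriculum C-CL$(p,p',T)$ has $p_t=p+t(p'-p)/T$.
\end{definition}

\begin{definition}[Noisy GD]
Let $\NN(x;\theta)$ be a network with $|\theta|$ parameters, initialized independently of the target $f:\{\pm1\}^d\to\{\pm1\}$, and let $L(\theta,x,y)$ be a loss. Noisy GD performs the updates
\[
\theta^t=\theta^{t-1}-\gamma_t\Big(\E_{x\sim\cD^t}\big[\nabla_\theta L(\theta^{t-1},x,f(x))\big]_A+Z^t\Big),\qquad t\in[T],
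\]
where $[\cdot]_A$ clips each coordinate to $[-A,A]$ and the $Z^t\sim\cN(0,\tau^2I)$ are independent. The learning rate $\gamma_t$ may differ between parameters. The output is $\hat f=\sgn\NN(\cdot\,;\theta^T)$, its error is $\pr_{1/2}(\hat f\ne f)$, and the cost of the run is
\[
\Lambda:=\frac A\tau\sqrt{T|\theta|}.
\]
A class is learned efficiently if $T$, $|\theta|$ and $A/\tau$ are polynomial in $d$ and, for every target in the class, the error is $o(1)$ with probability $1-o(1)$.
\end{definition}

Our positive results hold for both noisy GD and minibatch SGD. Call a run \textit{$\zeta$-accurate} if every coordinate of every gradient estimate is within $\zeta$ of the population gradient. In our networks all partial derivatives of the loss lie in $[-1,1]$. By Gaussian tails and Hoeffding's inequality, a run is then $\zeta$-accurate with probability at least $1-1/d$ once $\tau^{-2}$ (for noisy GD with $A=1$) or the batch size (for SGD) is at least $2\zeta^{-2}\ln(2dT|\theta|)$.

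\begin{definition}[Hamming mixture]
A Hamming mixture is a function $f(x)=\chi_{S_{H(x)}}(x)$, where $S_0,\dots,S_d\subseteq[d]$. It has $M$ pieces if $\{0,\dots,d\}$ is partitioned into $M$ intervals on each of which $h\mapsto S_h$ is constant. The first and last intervals are the outer pieces, and the others are the inner pieces.
\end{definition}

The functions $G_{S,T,\epsilon}$ of~\cite{CM23} are the mixtures with at most two pieces. Their bounded mixtures are those with $M=O(1)$. The formal versions of the next two results are in Section~\ref{sec:mix}.

\begin{theorem}[Main positive result, informal]
A two-layer fully connected network trained with C-CL$(0,1,d^{O(1)})$ learns every two-piece Hamming mixture without error.
\end{theorem}

\begin{theorem}[Main negative result, informal]
For every curriculum and every network, noisy GD needs cost $2^{\Omega(d)}$ to learn three-piece Hamming mixtures.
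\end{theorem}

To discuss order, fix a finite set of biases $\Sigma\subset(0,1)$.

\begin{definition}[Successful plan]
A plan is a sequence $(q_1,\dots,q_r)\in\Sigma^r$, $r\ge1$, in which consecutive entries differ. It is successful for a class $\cF$ if some network learns $\cF$ efficiently by noisy GD with an $r$-CL whose biases are $q_1,\dots,q_r$, in this order.
\end{definition}

The formal version of the following result is in Section~\ref{sec:order}.

\begin{theorem}[Characterization, informal]
A set of plans is the set of successful plans of some class if and only if it is closed under inserting steps. For each such set there is a class that a single neuron learns from every plan in the set, and that requires exponential cost under every other plan.
\end{theorem}

\section{Learning Bounded Hamming Mixtures}\label{sec:mix}
In the positive results, the network reads the input as $z=(\one-x)/2\in\{0,1\}^d$ and is trained on the hinge loss $\max\{0,1-y\NN(x;\theta)\}$. The activation is the triangle wave
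\begin{equation}\label{eq:sigma}
\sigma(u)=(-1)^n(u-n)\qquad\text{for } n\in\bZ,\ u\in[n-\tfrac12,n+\tfrac12).
\end{equation}
It is odd and $1$-Lipschitz, with $|\sigma|\le1/2$ and $\sigma(u+1)=-\sigma(u)$. At the kinks we use the right derivative, so $\sigma'\in\{\pm1\}$ everywhere.

\begin{theorem}[Outer pieces]\label{thm:outer}
Let $D=4d^6+1$. In each case below there are a network $\NN(x;\theta)=\sum_ja_j\sigma(\langle w_j,z\rangle+b_j)$ with $O(d^2)$ hidden units, a permutation-invariant initialization and a learning rate schedule, all depending only on $d$, such that the conclusion holds for every $d^{-14}$-accurate run.
\begin{enumerate}
\item[i)] With C-CL$(0,1,D)$, for every Hamming mixture $f$, we have $\hat f=f$ on slices $0$ and $d$ and on every slice $h$ with $S_h\in\{S_1,S_{d-1}\}$. In particular, if $f$ has at most two pieces then $\hat f=f$ everywhere.
\item[ii)] With the curriculum $(1/D,\,1-1/D,\,1/2)$, every Hamming mixture with at most two pieces is learned with error $O(d^{-1/4}\sqrt{\log d})$.
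\end{enumerate}
\end{theorem}

The first step of the sweep writes $S_1$ into the first layer. During the sweep the output layer records, slice by slice, how well $\chi_{S_1}$ predicts the label. At the end, one further unit acquires $S_{d-1}$ and takes over wherever that prediction is imperfect. The proof is in Appendix~\ref{app:outer}.

\begin{remark}
Theorem 5 of~\cite{CM23} states that every $r$-CL with bounded $r$ and final bias $1/2$ fails on some two-piece mixture. Its proof uses a threshold that separates the first $r-1$ biases from $1/2$, so it applies when these biases lie on one side of $1/2$. Part ii) shows that this restriction is needed when learning rates may differ between parameters and biases may depend on $d$. The positive results of~\cite{CM23} also use both freedoms.
\end{remark}

The lower bound holds for more general curricula. A distribution is \textit{exchangeable} if it is invariant under permutations of the coordinates. This includes mixtures of the measures $\Rad(p)^{\otimes d}$ and the uniform distributions on Hamming balls used in~\cite{ABLR23}.

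\begin{theorem}[Inner pieces]\label{thm:inner}
Let $0<\eta\le1/2$ and $1\le k\le d/2$. Let $W$ be a union of slices with weights in $[\eta d,(1-\eta)d]$, and fix any $f_0:\{\pm1\}^d\to\{\pm1\}$. For a uniformly random $k$-set $S$, let $f=\chi_S$ on $W$ and $f=f_0$ elsewhere. For every network and all exchangeable $\cD^1,\dots,\cD^T$, noisy GD satisfies
\[
\E\,\Big|\E_{1/2}\big[\ind_W\,f\hat f\,\big]\Big|\le(1+\Lambda)\sqrt{d+1}\;e^{-\eta k/2},
\]
where the outer expectation is over $S$ and the algorithm.
\end{theorem}

The proof is in Appendix~\ref{app:inner}. For an explicit counterexample to the conjecture, take the three pieces $\chi_\emptyset$, $\chi_S$, $\chi_{[d]}$ with thresholds $d/4$ and $3d/4$, and $|S|=\lfloor d/2\rfloor$. These targets are permutations of one another. For fully connected networks with permutation-invariant initialization, the bound therefore holds for each fixed $S$.

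\begin{remark}
The exponent $\eta k$ has the right order. Let $\eta\le1/8$ be fixed, let $k=o(d)$, and let $W$ contain all the permitted slices. At $p=2\eta$, equation~\eqref{eq:corr} holds for $f$ up to $e^{-\Omega(d)}$. Hence $d$ correlations, each known to accuracy $\eta e^{-O(\eta k)}$, determine $S$.
\end{remark}

\begin{corollary}\label{cor:conj}
Fix $0<\epsilon_1<\dots<\epsilon_{M-1}<1$, and let $\cF$ be the class of $M$-piece mixtures with thresholds $\epsilon_1d,\dots,\epsilon_{M-1}d$. If $M\le2$ or $1/2\notin[\epsilon_1,\epsilon_{M-1}]$, then $\cF$ is learned efficiently with a C-CL. Otherwise there is $c>0$ such that, for every curriculum and network, noisy GD of cost at most $e^{cd}$ has expected error at least $1/4-o(1)$ on some $f\in\cF$.
\end{corollary}

The proofs of all corollaries are in Appendix~\ref{app:cor}.

\section{Learning in a Prescribed Order}\label{sec:order}
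We regard $\Sigma$ as an alphabet and write $\Sigma^*$ for the set of finite words. A set $\cL\subseteq\Sigma^*$ is \textit{upward closed} if it contains every word that has a subsequence in $\cL$. Subsequences need not be contiguous.

Fix $\delta>0$ such that the intervals $[q-3\delta,q+3\delta]$, $q\in\Sigma$, are disjoint and contained in $(0,1)$. Let $\bar p\in[0,1]^T$ be any curriculum. For $\rho\le3\delta$, we obtain $\word_\rho(\bar p)\in\Sigma^*$ by replacing each $p_t$ that is within $\rho$ of a letter by that letter, and deleting the other entries. If $\bar p$ takes its values in $\Sigma$, then $\word_\rho(\bar p)=\bar p$.

\begin{definition}[Single-neuron learner]\label{def:neuron}
The single-neuron learner with scale $N$ trains $\NN(x;w)=\sigma(\langle w,z\rangle+1/4)$ on the hinge loss, starting from $w=0$. It skips step $t$ unless $p_t$ is within $\delta$ of $\Sigma$. Otherwise it estimates its classification error under $\cD^t$ to within $1/8$. If the estimate is below $1/4$, training stops. If not, it takes a gradient step with learning rate $N/(2p_t(1-p_t))$.
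\end{definition}

\begin{theorem}[Prescribed orders]\label{thm:order}
Let $\cL\subseteq\Sigma^*$ be upward closed and nonempty, and suppose that it does not contain the empty word. There are a class $\cF$ of functions $\{\pm1\}^d\to\{\pm1\}$ and integers $k,N$, in each of the two regimes
\begin{enumerate}
\item[(a)] $k=\Theta(\sqrt d/\log^2d)$, $N=\Theta(\sqrt d/\log d)$, and $\cF$ consists of Hamming mixtures,
\item[(b)] $k=\Theta(d)$, $N=\Theta(d^2)$,
\end{enumerate}
such that the following holds for every curriculum $\bar p\in[0,1]^T$.
\begin{enumerate}
\item[i)] If $\word_\delta(\bar p)\in\cL$ and $T\le d^{O(1)}$, then for every $f\in\cF$, every $(Td^4)^{-1}$-accurate run of the single-neuron learner with scale $N$ has error $O(k/N)$.
\item[ii)] If $\word_{3\delta}(\bar p)\notin\cL$, then for a random $f\in\cF$, noisy GD on any network satisfies
\[
\E\,\Big|\E_{1/2}\big[f\hat f\,\big]\Big|\le O(k/N)+(1+\Lambda)\,e^{-ck}.
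\]
\end{enumerate}
Here $c>0$ and the constants in the error bounds depend only on $\Sigma,\delta,\cL$, and $N$ depends only on $d$.
\end{theorem}

To prove the theorem, we take a finite automaton that recognizes $\cL$ and give each state $v$ a secret weight vector $w_v$, with an associated parity $\chi_v$. Most inputs are labeled by the parity of the accepting state. On a few inputs of weight close to $qd$, the label is $\chi_v$ times a hint about the state that follows $v$ on reading $q$. When the neuron has weights $w_v$, the derivative of its activation equals $\chi_v$. The gradient therefore cancels this factor, and one step moves the neuron to the next state. To a learner that does not yet know $w_v$, the same labels look random. The proof is in Appendix~\ref{app:order}.

\begin{remark}
The single-neuron learner does not depend on $\cL$. The proof shows that its last update occurs when the curriculum first spells a word of $\cL$, so the stopping rule can be replaced by a fixed schedule of learning rates. The targets in $\cF$ are permutations of one another. Part ii) thus holds for each fixed target when the network is fully connected with permutation-invariant initialization. The mixtures in regime (a) have a number of pieces that grows with $d$.
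\end{remark}

\begin{corollary}\label{cor:char}
For a set $\cS$ of plans over $\Sigma$, the following are equivalent.
\begin{enumerate}
\item $\cS$ is the set of successful plans of some class.
\item $\cS$ is the set of successful plans of some class of Hamming mixtures.
\item $\cS$ contains every plan that has a subsequence in $\cS$.
\end{enumerate}
\end{corollary}

In the next corollary, a curriculum \textit{fails} if noisy GD on any network needs cost $2^{\Omega(d)}$ to reach constant expected correlation with a random target from the class. Each statement also holds for Hamming mixtures, with cost $2^{\Omega(\sqrt d/\log^2d)}$.

\begin{corollary}\label{cor:examples}
Fix $r\ge2$. For each of the following statements there is a class that satisfies it.
\begin{enumerate}
\item Given distinct $q_1,\dots,q_r\in(0,1)$, the single neuron learns from the plan $(q_1,\dots,q_r)$. Every other ordering fails, and so does every $(r-1)$-CL with arbitrary biases.
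\item The single neuron learns from the plan $(1/4,3/4,1/2)$. Every monotone curriculum fails, and in particular every C-CL.
\item The single neuron learns from C-CL$(0,1,d)$, and every $r$-CL fails.
\item The single neuron learns from C-CL$(1/2,1,d)$, and every non-increasing curriculum fails.
\end{enumerate}
\end{corollary}

\section{Conclusion and Future Work}
A continuous curriculum learns the outer pieces of a Hamming mixture, and no curriculum learns an inner piece of large degree. For general classes, every pattern of successful orders that tolerates extra steps does occur. A theorem in this model that recommends gradual curricula, short curricula or easy-to-hard curricula must therefore make assumptions on the class.

Several questions remain. Do Theorems~\ref{thm:outer} and~\ref{thm:order} hold for ReLU networks with random initialization and small learning rates? Which sets of plans arise from mixtures with a bounded number of pieces? Finally, a learner that stores its samples can reorder them, so order cannot matter for all algorithms. It would be interesting to know whether Corollary~\ref{cor:char} holds for small-batch SGD on standard architectures.

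\appendix

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
\subsection{Proof Setup}
We first prove part i). Write $|z|=\sum_iz_i=d-H(x)$. Let $P$ be a prime with $d<P\le2d$, and let $\Gamma=\{2i/P:0\le i<P\}$. The network has one \textit{main unit} for each $j=(\omega,b)\in\Gamma^2$, and one extra unit with index $0$. With $\kappa=d^{-4}$, the initialization is
\begin{align*}
w_j&=\big(\omega+\tfrac{d-1}2\big)\one, & b_j&=b, & a_j&=\kappa\,\sigma'\Big(\big(\omega+\tfrac{d-1}2\big)(d-1)+b\Big),\\
w_0&=-\tfrac12\one, & b_0&=\tfrac14, & a_0&=1-\tfrac1d.
\end{align*}
Set
\[
\pi_1=\frac1D\Big(1-\frac1D\Big)^{d-1}\ge\frac1{2D},\qquad K=P\sum_{b\in\Gamma}\sigma(b)^2=\Theta(P^2),\qquad \xi=\frac{d+1}{4DK}.
\]
Step $t$ has bias $t/D$. The schedule is as follows, and all other learning rates are zero.
\begin{enumerate}
\item At step $1$, the weights $w_j$ of the main units have rate $1/(2\kappa\pi_1)$.
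\item At steps $2,\dots,D-2$, the weights $a_j$ of the main units have rate $\xi$.
\item At step $D-1$, the weights $w_0$ have rate $1/(2a_0\pi_1)$.
\end{enumerate}
As long as $|\NN|<1$ everywhere, the negative population gradient of the hinge loss is $\E_{p_t}[f\,\nabla_\theta\NN]$. This condition holds at initialization, and we check below that it persists.

\subsection{First Step: Reading the Lower Parity}
\begin{lemma}\label{lem:first}
There is $\chi\in\{\chi_{S_1},\chi_{[d]\setminus S_1}\}$ such that after step $1$, for every main unit $j=(\omega,b)$ and every $x$,
\[
\sigma(\langle w_j,z\rangle+b)=\chi(x)\,\sigma(\omega|z|+b)+O(d^{-3}).
\]
\end{lemma}
\begin{proof}
Let $x^{(l)}$ be the point whose only coordinate equal to $1$ is $l$. At bias $1/D$, each $x^{(l)}$ has probability $\pi_1$, the point $-\one$ has probability $(D-1)\pi_1$, and the remaining points have total probability at most $d^2/D^2$. At $x^{(l)}$ we have $z=\one-e_l$, and the initialization gives $a_j\sigma'(\langle w_j,z\rangle+b)=\kappa$. Hence $w_{j,i}$ increases by
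\[
\pm\frac{D-1}2+\frac12\sum_{l\ne i}f(x^{(l)})+O\Big(\frac{d^2}D+\frac{Dd^{-14}}\kappa\Big).
\]
The first term is an even integer, and the last is $O(d^{-4})$. Let $\nu_i=|\{l\ne i:f(x^{(l)})=1\}|$. The middle term equals $\nu_i-\frac{d-1}2$, so the new weight is $\omega+\nu_i+O(d^{-4})$ modulo $2$.

Since $f(x^{(l)})=(-1)^{|S_1|}(-1)^{\ind(l\in S_1)}$, the set of $i$ with $\nu_i$ odd is $S_1$ or its complement. Take $\chi(x)=(-1)^{\langle\nu,z\rangle}$, which does not depend on $j$. The claim follows because $\sigma$ is $1$-Lipschitz and $\sigma(u+1)=-\sigma(u)$.
\end{proof}

\subsection{Second Step: Testing It on Every Slice}
Let $c(h)$ be the average of $f\chi$ over slice $h$.

\begin{lemma}\label{lem:second}
We have $|\NN|<1$ throughout training. After step $D-2$, the total output of the main units is $\frac14c(H(x))\chi(x)+O(d^{-2})$.
\end{lemma}
\begin{proof}
Let $m\ne m'$ lie in $\{0,\dots,d\}$. Since $P>d$ is prime, the map $(\omega,b)\mapsto(\omega m+b,\omega m'+b)$ modulo $2$ is a bijection of $\Gamma^2$. Also $\sum_{b\in\Gamma}\sigma(b)=0$, because $\sigma$ is odd and $2$-periodic. Therefore, for all $m,m'\in\{0,\dots,d\}$,
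\begin{equation}\label{eq:orth}
\sum_{(\omega,b)\in\Gamma^2}\sigma(\omega m+b)\,\sigma(\omega m'+b)=K\,\ind(m=m').
\end{equation}
Suppose that $|\NN|<1$ before each of the steps $2,\dots,t$. By Lemma~\ref{lem:first}, after step $t$,
\[
a_j=\pm\kappa+\xi\sum_{s=2}^t\Big(\E_{s/D}\big[f\chi\,\sigma(\omega|z|+b)\big]+O(d^{-3})\Big).
\]
By Lemma~\ref{lem:first} and~\eqref{eq:orth}, the output of the main units at a point $x$ of slice $h$ is then
\begin{equation}\label{eq:main}
\xi K\,c(h)\chi(x)\sum_{s=2}^t\pr_{s/D}(H=h)+O\big(P^2\kappa+P^2\xi t\,d^{-3}\big).
\end{equation}
The error term is $O(d^{-2})$, since $P^2\xi D=O(d)$. The function $p\mapsto\pr_p(H=h)$ is unimodal, is bounded by $1$, and has integral $1/(d+1)$ over $[0,1]$. Thus
\[
\xi K\sum_{s=2}^{D-2}\pr_{s/D}(H=h)=\frac{d+1}{4D}\Big(\frac D{d+1}+O(1)\Big)=\frac14+O(d^{-5}).
\]
So~\eqref{eq:main} is at most $1/4+o(1)$ in absolute value for every $t\le D-2$. Unit $0$ always contributes at most $1/2$. This completes the induction, and the case $t=D-2$ gives the second claim.
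\end{proof}

\subsection{Third Step: Reading the Upper Parity}
At bias $1-1/D$, the point $z=0$ contributes nothing to the gradient in $w_0$. The point $z=e_i$ has probability $\pi_1$ and label $(-1)^{\ind(i\in S_{d-1})}$. The input to unit $0$ at this point is $-1/4$, where $\sigma'=1$. The remaining points have total probability at most $d^2/D^2$. Hence the new weights are
\[
w_{0,i}=-\tfrac12+\tfrac12(-1)^{\ind(i\in S_{d-1})}+O(d^{-4})=-\ind(i\in S_{d-1})+O(d^{-4}).
\]
Together with Lemma~\ref{lem:second}, this shows that the final network satisfies, on slice $h$,
\begin{equation}\label{eq:final}
4\NN(x)=c(h)\chi(x)+\big(1-\tfrac1d\big)\chi_{S_{d-1}}(x)+O(d^{-2}).
\end{equation}

Suppose that $f\chi$ is constant on slice $h$. This is the case if $h\in\{0,d\}$, and also if $S_h=S_1$, because $\chi_{[d]}$ is constant on slices. Then $c(h)\chi=f$ on the slice, and~\eqref{eq:final} gives $4f\NN\ge1/d-O(d^{-2})>0$.

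Suppose next that $S_h=S_{d-1}$ and that $f\chi$ is not constant on slice $h$. Then $1\le h\le d-1$, and on this slice $f\chi=\chi_U$ for some $U\notin\{\emptyset,[d]\}$. Choose $i\in U$ and $l\notin U$. Exchanging $x_i$ and $x_l$ preserves the slice, and it changes the sign of $\chi_U$ whenever $x_i\ne x_l$. Consequently
\[
|c(h)|\le1-\frac{2h(d-h)}{d(d-1)}\le1-\frac2d.
\]
Again~\eqref{eq:final} gives $4f\NN\ge1/d-O(d^{-2})>0$. This proves part i).

\subsection{The Three-Step Curriculum}
For part ii), use the same network with $a_0=2d^{-3/4}$. Train the main weights $w_j$ at bias $1/D$, and then $w_0$ at bias $1-1/D$, with rates given by the same formulas as above. Finally, train the main weights $a_j$ for one step at bias $1/2$, with rate $1/(4K)$. Write $\beta_h=\pr_{1/2}(H=h)\le d^{-1/2}$. The same computations give, on slice $h$,
\[
4\NN(x)=\beta_h\,c(h)\chi(x)+2d^{-3/4}\chi_{S_{d-1}}(x)+O(d^{-2}).
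\]
If $f\chi$ is constant on the slice and $\beta_h\ge3d^{-3/4}$, the first term determines the sign, and $\hat f=f$ there.

If $f\chi$ is not constant on the slice, then $f=\chi_{S_{d-1}}$ there, since $f$ has at most two pieces. Moreover $\beta_hc(h)=\E_{1/2}[\ind(H=h)\chi_U]$ for some $U\notin\{\emptyset,[d]\}$. This Fourier coefficient is the same for all $\binom d{|U|}\ge d$ sets of size $|U|$. Parseval's identity gives $|\beta_hc(h)|\le\sqrt{\beta_h/d}\le d^{-3/4}$. So the second term determines the sign, and again $\hat f=f$.

Errors thus occur only on slices with $\beta_h<3d^{-3/4}$. Splitting at $|h-d/2|=\sqrt{d\ln d}$ and using Hoeffding's inequality, their total probability is at most $3d^{-3/4}(2\sqrt{d\ln d}+1)+2d^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}
We use two lemmas, which are also needed in Appendix~\ref{app:order}. The first is the comparison argument of~\cite{AS20,AB22}, in a form that lets the reference labels reveal the target gradually.

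\begin{lemma}\label{lem:compare}
Let $f$ be a random target and let $\cG_0\subseteq\dots\subseteq\cG_T$ be $\sigma$-fields, jointly independent of the initialization and the noise. Let $g_t:\{\pm1\}^d\to[-1,1]$ be $\cG_t$-measurable. Suppose that for every $t\in[T]$ and every $\cG_{t-1}$-measurable $\psi:\{\pm1\}^d\to[-1,1]$,
\[
\E\Big(\E_{\cD^t}\big[\psi\,(f-g_t)\big]\Big)^2\le\lambda.
\]
Then there is a hypothesis $\bar f$, determined by $\cG_T$, the initialization and the noise, such that the output $\hat f$ of noisy GD satisfies $\TV\big((f,\hat f),(f,\bar f)\big)\le\Lambda\sqrt\lambda/2$.
\end{lemma}
\begin{proof}
Consider the reference run $\bar\theta^0,\dots,\bar\theta^T$ in which, at step $t$, the label of $x$ is a random sign with mean $g_t(x)$, and the clipped gradient is averaged over this label too. Let $\bar f$ be its output. For fixed initialization and noise, $\bar\theta^t$ is $\cG_t$-measurable.

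As a function of $x$ and $y\in\{\pm1\}$, each coordinate of the clipped gradient at $\bar\theta^{t-1}$ has the form $\phi(x)+Ay\psi(x)$ with $|\psi|\le1$. Its means under the true and the reference labels differ by $A\,\E_{\cD^t}[\psi(f-g_t)]$. Given the target and the past, the noisy gradient is Gaussian with covariance $\tau^2I$ in both runs. By the chain rule, the relative entropy of the reference sequence of noisy gradients with respect to the true one, averaged over the target, is at most $T|\theta|A^2\lambda/(2\tau^2)=\Lambda^2\lambda/2$. In both runs the output is the same function of this sequence and of the initialization. Pinsker's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:key}
Fix $k$ disjoint pairs of coordinates, and let $S$ contain one uniformly random element of each pair, chosen independently. Let $\cD$ be exchangeable and $0<\eta\le1/2$. If $|\psi(x)|\le\ind(\eta d\le H(x)\le(1-\eta)d)$ for all $x$, then
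\[
\E_S\big(\E_{\cD}[\psi\chi_S]\big)^2\le(d+1)e^{-\eta k}.
\]
\end{lemma}
\begin{proof}
By convexity we may assume that $\cD$ is uniform on a slice $h\in[\eta d,(1-\eta)d]$. Denote the pairs by $\{i_j,l_j\}$, and let $Y(x)=(x_{i_j}x_{l_j})_{j\le k}$. For independent $x,x'\sim\cD$, the left side equals
\[
\E_{x,x'}\Big[\psi(x)\psi(x')\prod_{j=1}^k\frac{x_{i_j}x'_{i_j}+x_{l_j}x'_{l_j}}2\Big]\le\pr\big(Y(x)=Y(x')\big)\le\max_y\pr_{\cD}(Y=y).
\]
Let $p=h/d$. Under $\pr_p$, each value of $Y$ has probability at most $(1-2p(1-p))^k\le e^{-\eta k}$. The distribution $\cD$ is $\pr_p$ conditioned on $H=h$. This event has probability at least $1/(d+1)$, because $h$ is a mode of the binomial distribution.
\end{proof}

To prove the theorem, generate the uniform $k$-set $S$ by choosing $k$ random disjoint pairs and then one random element of each. Condition on the pairs. Let every $\cG_t$ be trivial, and let $g_t=0$ on $W$ and $g_t=f_0$ elsewhere. Then $f-g_t=\ind_W\chi_S$. By Lemma~\ref{lem:key}, Lemma~\ref{lem:compare} applies with $\lambda=(d+1)e^{-\eta k}$.

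The hypothesis $\bar f$ is independent of $S$, so Lemma~\ref{lem:key} also gives $\E|\E_{1/2}[\ind_Wf\bar f]|\le\sqrt\lambda$. The absolute correlation lies in $[0,1]$. Replacing $\bar f$ by $\hat f$ therefore changes its expectation by at most $\Lambda\sqrt\lambda/2$. \qed

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}
\subsection{Proof Setup}
\paragraph{The automaton.} Higman's lemma~\cite{Hig52} states that every set of words over a finite alphabet has finitely many minimal elements in the subsequence order. Let $u_1,\dots,u_m$ be the minimal words of $\cL$. While reading a word, record for each $u_i$ the length of its longest prefix that has appeared as a subsequence. These lengths can be updated letter by letter. Merge all records in which some $u_i$ is complete into one absorbing state $*$.

This gives a finite set of states $Q$, an initial state $v_0\ne*$, and transitions $v\mapsto v\cdot q$. A word leads from $v_0$ to $*$ if and only if it lies in $\cL$.

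\paragraph{Addresses.} In the two regimes, define $k$, $N$ and a map $\alpha:\{\pm1\}^d\to\bZ_N$ by
\begin{align*}
&\text{(a)}& k&=\lfloor\sqrt d/\log^2d\rfloor,& N&=2\lfloor\sqrt d/\log d\rfloor,& \alpha(x)&=|z|\bmod N,\\
&\text{(b)}& k&=\lfloor d/(6|Q|)\rfloor,& N&=2^n,\ n=\lceil2\log_2d\rceil,& \alpha(x)&=\sum_{i>d/2}2^{\,i\bmod n}z_i\bmod N.
\end{align*}
In both cases $3k|Q|\le d/2$ and $4k|Q|\le N/2$. Fix an injection $\code$ from $Q\times[4k]$ into the odd residues modulo $N$.

\begin{lemma}\label{lem:address}
Let $p\in[\delta,1-\delta]$. Under $\pr_p$, condition on the first $\lfloor d/2\rfloor$ coordinates and on any one further coordinate. Then $\alpha(x)$ is within total variation distance $e^{-\Omega(\log^2d)}$ of the uniform distribution on $\bZ_N$.
\end{lemma}
\begin{proof}
Since $N=O(d^2)$, it suffices to bound $|\E\exp(2\pi\mathrm i\,\ell\alpha/N)|$ by $e^{-\Omega(\log^2d)}$ for each $\ell\not\equiv0$. In case (a), each of at least $d/2-1$ free coordinates contributes a factor of modulus
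\[
\big(1-4p(1-p)\sin^2(\pi\ell/N)\big)^{1/2}\le e^{-\Omega(1/N^2)}.
\]
In case (b), there is $0\le j<n$ with $\ell2^j\equiv N/2\pmod N$. Each of the $\Omega(d/\log d)$ free coordinates $i\equiv j\pmod n$ contributes a factor of modulus $|2p-1|\le1-2\delta$.
\end{proof}

\paragraph{Keys.} Give each state $v\ne v_0$ its own $k$ triples of consecutive coordinates, all disjoint and among the first $\lfloor d/2\rfloor$. The \textit{key} $w_v\in\{0,\pm1\}^d$ equals $(1,0,-1)$ or $(0,1,-1)$ on each triple of $v$, and is zero elsewhere. Set $w_{v_0}=0$, and let $\chi_v(x)=(-1)^{\langle w_v,z\rangle}$. For $u\ne v$, the product $\chi_u\chi_v$ is a parity of degree at least $2k$.

For $v\in Q$ and $q\in\Sigma$, put $\Delta^{v,q}=w_{v\cdot q}-w_v$. Its entries lie in $\{0,\pm1\}$ and sum to zero. Its number of nonzero entries is $0$, $2k$ or $4k$, and does not depend on the choice of keys.

\paragraph{Targets.} For $q\in\Sigma$ and $a\in\bZ_N$, define a signed parity $f_{q,a}$ as follows. If $a=\code(v,j)$ and $\Delta^{v,q}$ has at least $j$ nonzero entries, let $i$ be the position of the $j$-th one and set
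\[
f_{q,a}(x)=-\Delta^{v,q}_i\,x_i\,\chi_v(x).
\]
We call this a \textit{hint} of state $v$. In all other cases set $f_{q,a}=\chi_*$. Let
\[
W_q=\{x:|H(x)-qd|\le2\delta d\},\qquad W=\{x:\delta d\le H(x)\le(1-\delta)d\}.
\]
The sets $W_q$ are disjoint subsets of $W$. The target is
\[
f(x)=\begin{cases}f_{q,\alpha(x)}(x)&\text{if } x\in W_q,\\ \chi_*(x)&\text{if } x\in W\setminus\bigcup_qW_q,\\ 1&\text{if } x\notin W.\end{cases}
\]
The class $\cF$ consists of these targets, over all choices of keys. A random target has independent uniform keys. Exchanging the first two coordinates of a triple preserves $H$ and $\alpha$, and switches the choice on that triple. So all targets are permutations of one another.

In regime (a), $f$ is a signed parity on each slice. A minus sign can occur only where $|z|$ is odd, and there $-\chi_U=\chi_{[d]\setminus U}$. Hence $f$ is a Hamming mixture.

Let $W_*$ be the set of points of $W$ that are not labeled by a hint. It does not depend on the keys, and $f=\chi_*$ on it. By Lemma~\ref{lem:address} and Hoeffding's inequality,
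\begin{equation}\label{eq:default}
\pr_p(x\notin W_*)=O(k/N)\qquad\text{for all } p\in[2\delta,1-2\delta].
\end{equation}
This range contains $1/2$ and every bias within $\delta$ of a letter.

\subsection{First Step: The Neuron Follows the Automaton}
\begin{lemma}\label{lem:step}
Let $v\ne*$, $q\in\Sigma$ and $|p-q|\le\delta$. For every choice of keys and every $l\in[d]$,
\[
\E_p[f\chi_vz_l]=\frac{2p(1-p)}N\,\Delta_l^{v,q}\pm e^{-\Omega(\log^2d)}.
\]
\end{lemma}
\begin{proof}
We have $\pr_p(x\notin W_q)\le2e^{-2\delta^2d}$. The functions $f_{q,a}$ and $\chi_v$ depend only on the first $\lfloor d/2\rfloor$ coordinates. By Lemma~\ref{lem:address},
\[
\E_p[f\chi_vz_l]=\frac1N\sum_{a\in\bZ_N}\E_p[f_{q,a}\chi_vz_l]\pm e^{-\Omega(\log^2d)}.
\]
If $f_{q,a}$ is not a hint of state $v$, then $f_{q,a}\chi_v$ is a signed parity of degree at least $2k-1$. The corresponding term is at most $|2p-1|^{2k-2}=e^{-\Omega(k)}$ in absolute value.

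There is one hint of state $v$ for each $i$ in the support of $\Delta^{v,q}$, and it satisfies $f_{q,a}\chi_v=-\Delta_i^{v,q}x_i$. A direct computation gives
\[
\E_p[x_iz_l]=(2p-1)(1-p)-2p(1-p)\,\ind(i=l).
\]
Since $\sum_i\Delta_i^{v,q}=0$, these hints contribute $2p(1-p)\Delta_l^{v,q}$ to the sum.
\end{proof}

We now prove part i). Let $v_t$ be the state reached on $\word_\delta(p_1,\dots,p_t)$, and let $w^t$ be the weights after step $t$. We show by induction that
\begin{equation}\label{eq:track}
\|w^t-w_{v_t}\|_1\le\frac t{8T}.
\end{equation}
This holds for $t=0$, and a skipped step changes neither $w^t$ nor $v_t$. Suppose that~\eqref{eq:track} holds at time $t-1$, write $v=v_{t-1}$, and let $p_t$ be within $\delta$ of $q$. For every $x$, the input to the activation is within $1/8$ of $\langle w_v,z\rangle+1/4$. By~\eqref{eq:sigma}, both the sign of the output and the derivative of the activation equal $\chi_v(x)$.

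If $v=*$, then by~\eqref{eq:default} the classification error is $o(1)$. Training stops, and $v_t=*$ from then on.

If $v\ne*$, then $|\E_{p_t}[\chi_*\chi_v]|\le e^{-\Omega(k)}$. By~\eqref{eq:default} the classification error is $1/2\pm o(1)$, so a gradient step is taken. Since $|\NN|\le1/2$, the negative population gradient is $\E_{p_t}[f\chi_vz]$. The learning rate is $N/(2p_t(1-p_t))=O(d^2)$. By Lemma~\ref{lem:step}, the update equals $\Delta^{v,q}=w_{v_t}-w_{v_{t-1}}$ up to an $\ell_1$ error of
\[
d\cdot O(d^2)\Big(\frac1{Td^4}+e^{-\Omega(\log^2d)}\Big)\le\frac1{8T}.
\]
This proves~\eqref{eq:track}. If $\word_\delta(\bar p)\in\cL$, then $v_T=*$ and $\hat f=\chi_*$. By~\eqref{eq:default} its error is $O(k/N)$.

\subsection{Second Step: No Network Gets Ahead of the Automaton}
We now prove part ii). Say that step $t$ \textit{has letter} $q$ if $|p_t-q|\le3\delta$. Let $R_0=\{v_0\}$, and let
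\[
R_t=\begin{cases}R_{t-1}\cup\{v\cdot q:v\in R_{t-1}\}&\text{if step $t$ has letter } q,\\ R_{t-1}&\text{if it has no letter.}\end{cases}
\]
Every state of $R_T$ is reached by some subsequence of $\word_{3\delta}(\bar p)$. This word is not in $\cL$, and $\cL$ is upward closed. Hence $*\notin R_T$.

Let $\cG_t$ be generated by the keys of the states in $R_t$. Define the reference labels as follows.
\begin{itemize}
\item Outside $W$, set $g_t=1$.
\item If step $t$ has letter $q$, set $g_t=f$ at the points of $W_q$ that are labeled by hints of states in $R_{t-1}$.
\item On the rest of $W$, set $g_t=0$.
\end{itemize}
A hint of state $v$ in $W_q$ depends only on $w_v$ and $w_{v\cdot q}$. Thus $g_t$ is $\cG_t$-measurable.

Let $\psi$ be $\cG_{t-1}$-measurable with $|\psi|\le1$. The function $f-g_t$ equals $f$ on three kinds of sets and vanishes elsewhere. We bound their contributions to $\E_{p_t}[\psi(f-g_t)]$. Put $\lambda_0=(d+1)e^{-\delta k}$.

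\textit{Hints of other letters.} These lie in sets $W_{q'}$ with $|p_t-q'|>3\delta$, where $|H(x)-p_td|>\delta d$. Their total contribution is at most $2e^{-2\delta^2d}$ in absolute value.

\textit{The set $W_*$.} Its contribution is $\E_{p_t}[\psi\ind_{W_*}\chi_*]$. The key $w_*$ is independent of $\cG_{t-1}$. The parity $\chi_*$ is a fixed parity times a parity with one random coordinate from each of $k$ pairs. Absorb the fixed parity into $\psi$ and apply Lemma~\ref{lem:key} with $\eta=\delta$, conditionally on $\cG_{t-1}$. The contribution has second moment at most $\lambda_0$.

\textit{Hints of the current letter $q$ and of states $v\notin R_{t-1}$.} Each occupies a set $C=\{x\in W_q:\alpha(x)=\code(v,j)\}$ that does not depend on the keys. On $C$ we have $f=\pm x_i\chi_v$. The index $i$ depends on the keys, but it belongs to a fixed set $I_C$ of at most two coordinates. So the contribution of $C$ is at most
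\[
\sum_{i\in I_C}\big|\E_{p_t}[\psi\,\ind_C\,x_i\,\chi_v]\big|
\]
in absolute value. Since $v\ne v_0$ and $w_v$ is independent of $\cG_{t-1}$, each summand has second moment at most $\lambda_0$, as before. There are at most $4k|Q|$ such sets.

The triangle inequality in $L^2$ now gives
\[
\Big(\E\big(\E_{p_t}[\psi(f-g_t)]\big)^2\Big)^{1/2}\le2e^{-2\delta^2d}+(8k|Q|+1)\sqrt{\lambda_0}\le e^{-ck}
\]
for some $c>0$, because $\log d=o(k)$ and $k\le d$. Thus Lemma~\ref{lem:compare} applies with $\lambda=e^{-2ck}$. The resulting hypothesis $\bar f$ is independent of $w_*$, since $*\notin R_T$. By~\eqref{eq:default} and Lemma~\ref{lem:key},
\[
\E\big|\E_{1/2}[f\bar f]\big|\le\pr_{1/2}(x\notin W_*)+\E\big|\E_{1/2}[\ind_{W_*}\chi_*\bar f]\big|\le O(k/N)+e^{-ck}.
\]
Replacing $\bar f$ by $\hat f$ adds at most $\Lambda e^{-ck}/2$. \qed

\section{Proofs of the Corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:conj}]
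For large $d$, slices $1$ and $d-1$ lie in the first and last piece. By Theorem~\ref{thm:outer}, the sweep gives $\hat f=f$ on the outer pieces. If $M\le2$ or $1/2\notin[\epsilon_1,\epsilon_{M-1}]$, these have uniform probability at least $1-e^{-\Omega(d)}$.

Otherwise some inner piece $W$ has uniform probability at least $1/2-o(1)$. Label the other pieces by fixed distinct coordinates. Apply Theorem~\ref{thm:inner} with $k=\lfloor d/2\rfloor$ and $\eta=\min\{\epsilon_1,1-\epsilon_{M-1}\}$. The error is at least $\frac12\big(\pr_{1/2}(W)-\E_{1/2}[\ind_Wf\hat f]\big)$, whose expectation is at least $1/4-o(1)$ when $\Lambda\le e^{\eta d/5}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Statement 2 implies statement 1. Statement 1 implies statement 3, because the learning rate can be set to zero during inserted phases.

Assume statement 3. If $\cS$ is empty, take the three-piece mixtures with thresholds $d/4$ and $3d/4$. Otherwise let $\cL$ be the set of words that have a subsequence in $\cS$, and take the class of Theorem~\ref{thm:order} in regime (a). An $r$-CL with plan $(q_1,\dots,q_r)$ spells a word $q_1^{T_1}\cdots q_r^{T_r}$ with all $T_i\ge1$. Consecutive entries of a plan differ, so a plan is a subsequence of this word if and only if it is a subsequence of $(q_1,\dots,q_r)$. The word therefore lies in $\cL$ if and only if $(q_1,\dots,q_r)\in\cS$. The two parts of Theorem~\ref{thm:order} show that the successful plans are exactly those in $\cS$.
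\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Apply Theorem~\ref{thm:order} to the set $\cL$ of words that contain one given word as a subsequence. For the four statements, take respectively $(q_1,\dots,q_r)$, $(1/4,3/4,1/2)$, any strictly increasing word of length $r+1$, and $(1/2,9/10)$.

For the negative claims, note that the word of an $s$-CL has at most $s$ constant runs, in the order of its phases. The word of a monotone curriculum is monotone in the same direction. For the positive claims, a sweep with $d$ steps passes within $\delta$ of every letter in its range, in order.
\end{proof}

\end{document}
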